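# Hereditary Extensions of Testable Assumptions: Theory and Application to a Binary Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao (2020) replaces a refutable assumption by a strong extension: an assumption that no data can reject and that preserves all identified sets when the original is not rejected. This paper asks which strong extensions are *hereditary*, meaning that they pass from a population to its subpopulations, finite ones included. With a binary instrument, a compact type space and continuous responses, instrument independence has a largest hereditary strong extension. It identifies the pseudo-true values of maximum likelihood.

The main result concerns the Imbens–Angrist model with binary treatment and instrument, bounded outcomes and a positive first stage. Independence, exclusion and monotonicity may all be relaxed. Consider hereditary strong extensions that are invariant to reflecting the treated or the untreated outcome, point identify LATE and a positive complier share, and make that share continuous in the data. Such extensions exist, and all give the same closed-form LATE. It can differ in sign from the minimal defiers LATE. None of these extensions retains instrument independence, although independence can be retained if reflection invariance is dropped.

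*JEL—* C18, C26, C51, C52

## 1 Introduction

Many identifying assumptions restrict which kinds of individuals can be present, without restricting how common each kind is. Monotonicity in Imbens and Angrist (1994), Roy's selection rule and rank invariance are examples. Such an assumption remains true when part of the population is removed.

Assumptions of this kind are often refutable. Liao (2020) proposes to replace them, before seeing data, by non-refutable strong extensions. He stresses that the extension is not unique, and recommends choosing one by empirical context and by continuity of the identified set. His leading example allows a minimal mass of defiers, and he applies it both to demographic cells and to a pooled group. This raises a question: *if the relaxed assumption holds in a population, does it hold in the subpopulations, and can any relaxed assumption have that property?*

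The minimal defiers extension does not. In Example 2 below it gives a local average treatment effect (LATE) of $1/5$. After the defiers that it postulates are removed, the same method gives $-1$, although every complier is still present.

Requiring heredity largely settles the choice of extension. I establish three results.

First, I consider a binary instrument with a compact type space and continuous responses, and relax only independence. Every hereditary strong extension must then make the instrument as uninformative about the type as the data allow. The largest one is described by a comparison between pairs of individuals.

Second, I consider the LATE model with bounded outcomes and a positive first stage, and allow any of its assumptions to fail. Add to heredity a reflection symmetry, point identification of LATE and of a positive complier share, and continuity of that share. The minimal defiers extension meets these three further conditions. Together with heredity they determine a unique estimand. It takes positive parts of differences between the two instrument arms, as Liao's does, but first reweights one arm so that the treated and untreated complier masses agree.

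Third, no extension with these properties keeps the instrument independent. For randomized experiments I construct an extension that keeps independence and gives up only the symmetry.

**Related Literature.** Masten and Poirier (2021) and Li, Kédagni and Mourifié (2024) collect the conclusions of all minimal relaxations in a given family, and Hounyo (2026) studies inference after relaxation. For LATE, de Chaisemartin (2017), Dahl, Huber and Mellace (2023), Kédagni (2023) and Kédagni, Wu and Cui (2024) study identification under specified weaker assumptions. Imbens and Rubin (1997) already consider truncated complier densities and constrained maximum likelihood. These papers start from a relaxation, a menu of relaxations or an estimator. Theorem 2 ranges over all strong extensions. I know of no earlier result of this kind.

Part of Theorem 1 is known in another language. For finite type spaces, the equivalence of its conditions (ii)–(iv) is essentially the universally closest refinement theorem of Chan and Xue (2024), which builds on Fujishige (1980). Chan (2026) studies the measurable version. I claim only the link with heredity, but give a full proof. The link with likelihood uses the argument of Csiszár and Tusnády (1984). It is close to the non-refutability of coarsening at random (Gill, van der Laan and Robins, 1997) and to the pseudo-true sets of Kaido and Molinari (2024). My definition of heredity is modeled on cyclical monotonicity in optimal transport (Villani, 2009).

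Section 2 develops the general theory and Section 3 treats LATE. Proofs are in the appendices.

**Notations.** For a measure $\mu$, I write $|\mu|$ for its mass and $x_\#\mu$ for its image under a map $x$. The positive part of a signed measure is $\mu_+$, and $\delta_y$ is a unit mass at $y$. "Arm $z$" is the part of the population with $Z=z$.

## 2 A Theory of Hereditary Extensions

An individual has a latent type $W$ in a Polish space $\mathcal W$ and an instrument value $Z\in\{0,1\}$. We observe $(x_Z(W),Z)$, where $x_0,x_1$ are known continuous maps into a Polish space $\mathcal X$.

A *structure* is a law of $(W,Z)$ with $0<\Pr(Z=1)<1$. Write it as $s=(\nu,e)$, where $\nu$ is the law of $W$ and $e(w)=\Pr(Z=1\mid W=w)$ is the *propensity*. An *assumption* is a set of structures. Let $\mathcal F$ be the set of observable distributions generated by all structures, and $\mathcal F_A$ the set generated by structures in $A$.

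**Definition 2.1** (Liao, 2020, Definition 2.9 and Proposition 2.4). An assumption $\tilde A\supseteq A$ is a *strong extension* of $A$ if $\mathcal F_{\tilde A}=\mathcal F$ and every $s\in\tilde A$ that generates a member of $\mathcal F_A$ belongs to $A$.

**Definition 2.2.** An assumption $\tilde A$ is *hereditary* if each $s=(\nu,e)\in\tilde A$ has a version of $e$ and a Borel set $\Gamma$, with $\nu(\Gamma)=1$, such that every structure $(\nu',e)$ with $\nu'(\Gamma)=1$ belongs to $\tilde A$. Call $\Gamma$ a *carrier* of $s$.

Thus individuals keep their types and propensities while their frequencies change. A *subgroup* of $s$ is a structure $(\nu',e)$ with $\nu'\propto k\nu$ for a Borel function $0\le k\le1$. In a randomized experiment, selection on a pre-assignment covariate gives a subgroup. Heredity covers all subgroups, and also populations made of finitely many types from a carrier.

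### 2.1 Relaxing Independence

In this subsection $A$ is instrument independence, that is, constancy of $e$. Liao's minimal deviation method keeps, for each $F$, the structures that generate $F$ and minimize a relaxation measure. Natural measures here are
$$m_f(s)=\int f(e)\,d\nu-f\Big(\int e\,d\nu\Big),$$
with $f$ continuous and convex on $[0,1]$. They include the variance of the propensity and the mutual information of $W$ and $Z$. Let $R=\{(x_1(w),x_0(w)):w\in\mathcal W\}$ be the set of admissible response pairs.

**Theorem 1.** *Let $\mathcal W$ be compact, and let $s=(\nu,e)$ generate $F$. The following are equivalent.*

- *(i) Every subgroup of $s$ that generates a member of $\mathcal F_A$ belongs to $A$.*
- *(ii) For all $w,w'$ in some Borel set of full $\nu$-measure, $(x_1(w),x_0(w'))\in R$ implies $e(w)\le e(w')$.*
- *(iii) Among structures generating $F$, $s$ minimizes every $m_f$.*
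- *(iv) Among structures generating $F$, $s$ minimizes $m_f$ for some strictly convex $f$.*

*The set $A^*$ of such structures is a hereditary strong extension of $A$, and it contains every other one.*

Let $F^\nu$ be the observable distribution when $W\sim\nu$ and $Z$ is independent of $W$, with the same marginal law as under $F$.

**Corollary 2.1.** *In the setting of Theorem 1, the identified set for $\nu$ under $A^*$ is the set of minimizers of the Kullback–Leibler divergence $\mathrm{KL}(F\,\|\,F^\nu)$.*

The next example shows that a binary instrument matters.

**Example 1.** Let $Z$ be uniform on $\{1,2,3\}$ and let $W\in\{1,2,3,4\}$. We observe $D=1\{Z\ge W\}$, with means $0.6,\ 0.4,\ 0.9$ in the three arms. The propensity is now a probability vector. For $j=1,2$, take
$$f_j(e)=(e_j-e_3)^2+\|e\|^2/3600.$$
Some structure generating these data has $e_j=e_3$, so a minimizer of $m_{f_j}$ has $E(e_j-e_3)^2\le1/3600$. Its type distributions in arms $j$ and $3$ differ by at most $0.05$ on every event. Hence $\Pr(W=1\mid Z=3)$ is at least $0.55$ under $f_1$ and at most $0.45$ under $f_2$. No structure minimizes both measures.

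## 3 Application to Treatment Effects

Let $W=(D(1),D(0),(Y(d,z))_{d,z\in\{0,1\}})$, with binary potential treatments. We observe $Z$, $D=D(Z)$ and $Y=Y(D,Z)$. The universe contains all structures with bounded real potential outcomes. It allows defiers, direct effects of $Z$, and dependence between $W$ and $Z$.

Write $y_z(w)=Y(D(z),z)$ for the outcome that type $w$ shows in arm $z$. Compliers, always takers, never takers and defiers have $(D(1),D(0))$ equal to $(1,0)$, $(1,1)$, $(0,0)$ and $(0,1)$. As in Liao (2020),
$$\mathrm{LATE}=E[Y(1,1)-Y(0,0)\mid\text{complier}]=E[y_1-y_0\mid\text{complier}].$$

From now on $A$ is the Imbens–Angrist assumption: $Z$ is independent of $W$, $Y(d,1)=Y(d,0)$, and there are no defiers. Put
$$F_{dz}(B)=\Pr(Y\in B,D=d,Z=z),\qquad \rho=\Pr(Z=1)/\Pr(Z=0).$$
By Kitagawa (2015), $F\in\mathcal F_A$ if and only if
$$F_{11}\ge\rho F_{10}\quad\text{and}\quad\rho F_{00}\ge F_{01}.\tag{3.1}$$
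The first stage $\pi=E[D\mid Z=1]-E[D\mid Z=0]$ is positive exactly when $|F_{11}||F_{00}|>|F_{10}||F_{01}|$.

For $\omega>0$, define
$$C_1^\omega=(F_{11}-\omega F_{10})_+,\qquad C_0^\omega=(\omega F_{00}-F_{01})_+.$$
The minimal defiers extension obtains the two complier outcome distributions by normalizing $C_1^\rho$ and $C_0^\rho$ separately. Their masses need not agree. In one cell of Liao's Table 3, the corresponding estimated complier shares are $0.0164$ and $0.0922$.

**Example 2.** A population has the following frequencies, out of 50.

| $(Y,D)$ | $(2,1)$ | $(1,1)$ | $(0,1)$ | $(1,0)$ | $(0,0)$ |
|---|---|---|---|---|---|
| $Z=1$ | 18 | 0 | 6 | 0 | 1 |
| $Z=0$ | 9 | 13 | 0 | 3 | 0 |

The first stage is $2/25$. A minimal defiers structure has 9 always takers in each arm and 14 defiers in total. It has 15 compliers in arm 1 and 3 in arm 0, and its LATE is $18/15-1=1/5$.

Removing the defiers deletes the entries 13 and 1. The remaining data satisfy (3.1) with $\rho=2$, so every strong extension assigns them the Wald value $-1$. The compliers have not changed. The minimal defiers assumption is therefore false in this subgroup whenever it is true in the population.

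### 3.1 The Balanced Extension

**Assumption 3.1** (Balanced extension $A^{B}$). The exclusion restriction holds and there are no defiers. On a set of types of full measure:

- (a) if $w$ is an always taker or complier, and $w'$ is a never taker or complier, then $e(w)\le e(w')$;
- (b) among always takers and compliers, equal treated outcomes imply equal propensities, and among never takers and compliers, equal untreated outcomes imply equal propensities.

This is condition (ii) of Theorem 1 for the types that obey exclusion and monotonicity. Indeed, $R$ then consists of the diagonal and all pairs $((y,1),(y',0))$.

**Definition 3.1.** A structure generating $F$ *obeys the balanced formula* if the equation
$$|C_1^\omega|=|C_0^\omega|\tag{3.2}$$
has a unique solution $\omega>0$, its common value $\lambda$ is positive, and:

- compliers have propensity $\omega/(1+\omega)$ and population share $\lambda(1+1/\omega)$;
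- their outcomes $Y(1,1)$ and $Y(0,0)$ have laws $C_1^\omega/\lambda$ and $C_0^\omega/\lambda$.

In that case
$$\mathrm{LATE}=\frac1\lambda\Big(\int y\,dC_1^\omega-\int y\,dC_0^\omega\Big).\tag{3.3}$$

Under (3.1), $\omega=\rho$ and (3.3) is the Wald ratio. In Example 2, $\omega=2$ and (3.3) equals $-1$, both before and after the deletion.

Consider four conditions on a strong extension $\tilde A$.

- **(H)** It is hereditary.
- **(R)** For each $d\in\{0,1\}$ and $b\in\mathbb R$, replacing $Y(d,z)$ by $b-Y(d,z)$ for both $z$ maps $\tilde A$ into itself.
- **(I)** At every finitely supported $F$ with a positive first stage, the complier share is point identified and positive, and LATE is point identified.
- **(C)** Among such $F$ supported in any fixed finite set, the complier share is continuous in $F$.

Assumption $A$ itself satisfies (H) and (R). Condition (R) says that validity does not depend on the origin or direction of the outcome scale in either treatment state. Condition (C) is a weak form of Liao's Property 1, applied to the complier share. The minimal defiers extension satisfies (R) by construction, and (I) and (C) by his Proposition 3.3 and its proof.

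**Proposition 3.1.** *$A^B$ is a strong extension of $A$ satisfying (H), (R), (I) and (C). Every structure in $A^B$ with a positive first stage obeys the balanced formula. For a positive first stage and outcomes in a fixed bounded interval, the complier share and (3.3) are continuous in total variation.*

By Corollary 2.1, (3.3) is also the pseudo-true LATE of maximum likelihood under $A$, with outcomes restricted to a compact interval that contains the observed support.

### 3.2 Uniqueness

Theorem 1 assumed that independence is the assumption to relax. The main result makes no such choice.

**Theorem 2.** *Let $\tilde A$ be any strong extension of the Imbens–Angrist assumption, in the universe of this section, that satisfies (H), (R), (I) and (C). Then every structure in $\tilde A$ with a positive first stage obeys the balanced formula. In particular, LATE is given by (3.3).*

The conclusion covers continuous outcomes, although (I) and (C) concern only discrete ones. Heredity connects the two through finite subpopulations. The theorem determines the complier quantities in Definition 3.1, not the whole structure.

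**Corollary 3.1.** *No strong extension that retains instrument independence satisfies (H), (R), (I) and (C).*

*Proof.* In Example 2, compliers must have propensity $2/3$, whereas $\Pr(Z=1)=1/2$. ∎

### 3.3 Randomized Instruments

When independence is known to hold, one of the four conditions must be dropped. Dropping (R) is enough. Let
$$H_d(v)=\Pr(Y\le v,D=d\mid Z=d)-\Pr(Y\le v,D=d\mid Z=1-d).$$

**Proposition 3.2.** *There is a strong extension of $A$ that retains instrument independence and satisfies (H), (I) and (C). If $\pi>0$, its structures have no defiers, and*
$$\Pr(\text{complier},\ Y(d,d)\le v)=\min\Big\{\pi,\ \sup_{t\le v}H_d(t)\Big\},\qquad d=0,1.\tag{3.4}$$

This extension allows direct effects on always takers and never takers, and treats upward and downward effects differently. Together with Example 2, it shows that neither (H) nor (R) can be removed from Theorem 2.

## A Proofs in Section 2

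### A.1 A Lemma

**Lemma A.1** (Kellerer, 1984; Beiglböck et al., 2009, Proposition 2.1). *Let $\mu_1,\mu_0$ be finite Borel measures on a Polish space $\mathcal X$, and let $R\subseteq\mathcal X^2$ be Borel. Suppose no nonzero measure on $R$ has marginals bounded above by $\mu_1$ and $\mu_0$. Then $R\subseteq(N_1\times\mathcal X)\cup(\mathcal X\times N_0)$ for Borel sets with $\mu_z(N_z)=0$.*

### A.2 Proof of Theorem 1

**(i) ⇒ (ii).** Fix rationals $0<a<b<1$ and put $\alpha=(a+b)/2$. Define
$$\mu_1=x_{1\#}\big((e-\alpha)1\{e\ge b\}\nu\big),\qquad \mu_0=x_{0\#}\big((\alpha-e)1\{e\le a\}\nu\big).$$
Suppose a nonzero measure on $R$ has marginals $h_1\mu_1$ and $h_0\mu_0$, with $0\le h_z\le1$. By compactness, it is the image under $(x_1,x_0)$ of a measure $\gamma$ on $\mathcal W$.

Let $k=h_1\circ x_1$ on $\{e\ge b\}$, $k=h_0\circ x_0$ on $\{e\le a\}$, and $k=0$ elsewhere. Set
$$r=\min\Big\{\frac e\alpha,\frac{1-e}{1-\alpha}\Big\},\qquad \nu^\circ=rk\nu+\frac{\gamma}{\alpha(1-\alpha)}.$$
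We have $e-\alpha r=(e-\alpha)_+/(1-\alpha)$ and $1-e-(1-\alpha)r=(\alpha-e)_+/\alpha$. Therefore
$$x_{1\#}(ek\nu)=\alpha\,x_{1\#}\nu^\circ,\qquad x_{0\#}((1-e)k\nu)=(1-\alpha)\,x_{0\#}\nu^\circ.$$
The subgroup defined by $k$ thus has the same observables as an independent structure. Its propensity is not constant, since it has positive mass on both $\{e\ge b\}$ and $\{e\le a\}$. This contradicts (i).

Lemma A.1 now supplies $N_1,N_0$. Remove the $\nu$-null sets $\{e\ge b,\ x_1\in N_1\}$ and $\{e\le a,\ x_0\in N_0\}$ for all rational $a<b$. If two remaining types have $e(w)>e(w')$, choosing $a<b$ between these values shows that $(x_1(w),x_0(w'))\notin R$.

**(ii) ⇒ (iii).** Let $\Gamma$ be the set in (ii), and fix $\tau\in(0,1)$. Choose a $\sigma$-compact $J\subseteq\Gamma\cap\{e>\tau\}$ with $\nu(J)=\nu(e>\tau)$. The sets $U=x_1(J)$, $B=x_1^{-1}(U)$ and $V=x_0(B)$ are $\sigma$-compact. By (ii), any $w'\in\Gamma$ with $x_0(w')\in V$ has $e(w')>\tau$.

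Write $F_z$ for the part of $F$ in arm $z$. Then
$$F_1(U)\ge\int_{e>\tau}e\,d\nu,\qquad F_0(V)\le\int_{e>\tau}(1-e)\,d\nu.$$
For any $(\nu',e')$ generating $F$,
$$\int(e'-\tau)_+d\nu'\ge\int_B(e'-\tau)\,d\nu'\ge(1-\tau)F_1(U)-\tau F_0(V)\ge\int(e-\tau)_+d\nu.$$
The two propensities have the same mean. Hence $e$ is smaller than $e'$ in convex order, which is (iii).

**(iii) ⇒ (iv)** is immediate.

**(iv) ⇒ (i).** Suppose the subgroup defined by $k$ violates (i), and let $\alpha$ be its mean propensity. Replace it by an independent population with the same mass and observables. The resulting structure $(\nu',e')$ generates $F$. Jensen's inequality and strict convexity give
$$\int f(e')\,d\nu'\le\int f(e)(1-k)\,d\nu+f(\alpha)\int k\,d\nu<\int f(e)\,d\nu,$$
contrary to (iv).

**The extension.** The laws of $(W,Z)$ that generate a given $F\in\mathcal F$ form a nonempty weakly compact set. On it, the function
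$$\int e^2d\nu=\sup_{h\in C(\mathcal W)}E[2Zh(W)-h(W)^2]$$
is lower semicontinuous, so it attains a minimum. By (iv), $\mathcal F_{A^*}=\mathcal F$.

Condition (ii) shows that $A^*$ contains $A$ and is hereditary. Condition (i), applied to $s$ itself, shows that $A^*$ is a strong extension. Finally, a hereditary strong extension contains all subgroups of its members, so its members satisfy (i). ∎

### A.3 Proof of Corollary 2.1

Mutual information $I(s)$ is $m_f(s)$ for $f(e)=e\log e+(1-e)\log(1-e)$. Let $s=(\nu,e)\in A^*$ generate $F$. Data processing gives $\mathrm{KL}(F\|F^\nu)\le I(s)<\infty$.

Take any $\nu'$ with finite divergence. Reweight the independent structure with type law $\nu'$ by $(dF/dF^{\nu'})(x_Z(W),Z)$. This gives a structure $s'$ generating $F$, with some type law $\nu''$. By the chain rule and Theorem 1,
$$\mathrm{KL}(F\|F^{\nu'})=I(s')+\mathrm{KL}(\nu''\|\nu')\ge I(s).$$
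Thus $\nu$ is a minimizer and the minimum is $I(s)$. If $\nu'$ is also a minimizer, then $s'\in A^*$ and $\nu''=\nu'$. ∎

## B Proofs in Section 3

Relabeling $(D,Z)$ as $(1-D,1-Z)$ exchanges always takers with never takers, $y_1$ with $y_0$, and $e$ with $1-e$. It preserves compliers, defiers, the first stage, $A$ and the four conditions. Each general statement below therefore has a *mirror* statement.

### B.1 A Lemma

For a Borel set $\Gamma$ of full measure, let $K_z=\{y_z(c):c\in\Gamma\text{ is a complier}\}$. Call a structure *separated* if the following hold on some such $\Gamma$.

- **(S1)** Compliers have positive mass and a common propensity $e_c\in(0,1)$.
- **(S2)** Every always taker has $e\le e_c$, with equality if $y_0\in K_1$, and has $y_1=y_0$ unless $e=0$. Every never taker has $e\ge e_c$, with equality if $y_1\in K_0$, and has $y_1=y_0$ unless $e=1$.
- **(S3)** No defier has both $e>0$ and $y_1\in K_0$. No defier has both $e<1$ and $y_0\in K_1$.

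**Lemma B.1.** *A separated structure obeys the balanced formula. Moreover, $|C_1^t|-|C_0^t|$ is positive for $t<\omega$ and negative for $t>\omega$.*

*Proof.* Put $\omega=e_c/(1-e_c)$. A type contributes
$$e\,1\{D(1)=1\}\delta_{y_1}-\omega(1-e)1\{D(0)=1\}\delta_{y_0}$$
to $F_{11}-\omega F_{10}$. For a complier this is $e_c\delta_{y_1}$. For any other type it is nonpositive and vanishes on $K_1$, by (S2) and (S3).

By inner regularity, a $\sigma$-compact subset of $K_1$ carries the compliers' outcomes. The two aggregate contributions are therefore mutually singular, and
$$C_1^\omega=e_c\Pr(\text{complier},\ y_1\in\cdot).$$
The same argument for untreated outcomes gives
$$C_0^\omega=\omega(1-e_c)\Pr(\text{complier},\ y_0\in\cdot).$$
Both have mass $e_c\Pr(\text{complier})>0$.

Finally, $|C_1^t|$ is nonincreasing in $t$, while $|C_0^t|/t$ is nondecreasing. This gives the strict signs and uniqueness. ∎

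### B.2 Proof of Proposition 3.1

Apply Theorem 1 to the types that obey exclusion and monotonicity and have outcomes in $[-M,M]$. They generate every $F$ with outcomes in that interval, since everyone can be declared an always taker or a never taker. As $M$ is arbitrary, $A^B$ is a strong extension. Conditions (H) and (R) follow directly from Assumption 3.1.

Let $s\in A^B$ have a positive first stage. Without compliers, (a) would give $\Pr(Z=1\mid D=1)\le\Pr(Z=1\mid D=0)$, which is impossible. By (a), compliers share a propensity $e_c$. If $e_c=0$ then $F_{11}=0$, and if $e_c=1$ then $F_{00}=0$. So (S1) holds. Condition (S2) follows from (a), (b) and exclusion, and (S3) is vacuous. Lemma B.1 gives the formula and (I).

The measures $C_d^t$ are jointly continuous in $(t,F)$ in total variation. The strict sign change in Lemma B.1 makes the root $\omega$ continuous in $F$. The continuity claims, including (C), follow. ∎

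### B.3 Proof of Theorem 2

I show that every $s\in\tilde A$ with a positive first stage is separated.

Populations and data are written as finite measures, without normalization. The *complier mass* is the complier share times the total mass. When a structure generates finitely supported data, I delete from its carrier the null set of types that could produce, with positive probability, an observation outside that support.

Types, together with their propensities, are *compatible* if they lie in one carrier. By (H), a population of compatible types with both arms nonempty belongs to $\tilde A$. If its data satisfy (3.1), it belongs to $A$.

**Step 1. Pairs.** Let $c$ be a complier, and let all other types below be compatible with $c$.

(1a) *Every complier has propensity $e(c)$.* Two compliers with different propensities would generate $F_{10}=F_{01}=0$. They would satisfy (3.1) and violate independence.

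(1b) *An always taker $a$ with $y_1(a)=y_0(a)$ or $e(a)=1$ has $e(a)\le e(c)$.* Otherwise the pair has $F_{01}=0$ and $\rho(1-e(a))\le e(a)$. It satisfies (3.1) and violates independence.

(1c) *If $0<e(c)<1$, an always taker $a$ with $y_0(a)=y_1(c)$ has $e(a)=e(c)$ and $y_1(a)=y_0(a)$.* With a small weight on $a$, the pair satisfies (3.1), so it belongs to $A$.

(1d) *If $0<e(c)<1$, a defier $g$ with $y_1(g)=y_0(c)$ has $e(g)<1$ and $y_0(g)\ne y_1(c)$.* Otherwise a small weight on $g$ gives a population that satisfies (3.1) and contains a defier.

**Step 2. Direct effects.** Call an always taker a *mover* if $0<e<1$ and $y_1\ne y_0$. I show that no mover is compatible with a complier whose propensity is below one.

Consider data of the form
$$F_{01}=0,\qquad F_{10}=\eta\delta_y,\qquad F_{00}=\kappa\delta_u,\tag{B.1}$$
where $\eta\ge0$, $\kappa>0$, and $F_{11}\ne0$ has finite support that excludes $y$. The first stage is positive. Let $\Delta$ be $|F_{11}|+\kappa$ minus the complier mass. It is the mass of non-compliers observed with $D=Z$. I claim that $\Delta=0$.

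Suppose first that the support of $F_{11}$ is symmetric about $y$, and let $\sigma>0$ be the mass of its smallest atom. Take a structure in $\tilde A$ that generates the data. By (I) and (1a), it has compliers with a common propensity $e_c$. If $e_c=0$, then $\Delta\ge|F_{11}|\ge\sigma$.

Now let $e_c>0$. Any never taker would have $e=0$, contrary to the mirror of (1b). So all of $F_{00}$ consists of compliers, and $e_c<1$. If $\Delta>0$, some always taker $a$ has $e(a)>0$. By (1b), $e(a)<1$. Thus $y_0(a)=y$, and $v=y_1(a)$ is an atom of $F_{11}$.

Suppose a complier $c$ in the carrier has $y_1(c)=2y-v$. Weight $a$ and $c$ to have equal masses in arm 1. Their data have a positive first stage and are unchanged when treated outcomes are reflected about $y$. That reflection changes LATE from $2y-v-u$ to $v-u$, contradicting (R) and (I). Hence the atom $2y-v$ contains no compliers, and $\Delta\ge\sigma$.

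In all cases, $\Delta\in\{0\}\cup[\sigma,\infty)$. At $\eta=0$ the data satisfy (3.1) with perfect compliance, so $\Delta=0$. By (C), $\Delta$ is continuous in $\eta$, so it is zero for every $\eta$. For a general $F_{11}$, add small atoms at the reflected points and let their masses tend to zero, using (C) again. This proves the claim.

Now let a mover $a$ be compatible with a complier $c$ with $e(c)<1$. By (1c), either $e(c)=0$ or $y_1(c)\ne y_0(a)$. The pair therefore generates data of the form (B.1), with $y=y_0(a)$ and $\Delta>0$. This is a contradiction.

**Step 3. Conditions (S1) and (S2).** Let $s\in\tilde A$ have a positive first stage. If compliers had zero mass, the empirical law of a large sample of types would give a finite population in $\tilde A$ with a positive first stage and no compliers. This contradicts (I).

By (1a), compliers share a propensity $e_c$. If $e_c=0$, then $F_{11}\ne0$ requires an always taker with $e>0$. Step 2 excludes a mover, and (1b) excludes every other such always taker. So $e_c>0$, and the mirror argument gives $e_c<1$. This proves (S1). Step 2, (1b), (1c) and their mirrors give (S2) on any carrier.

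**Step 4. Condition (S3).** Suppose (S3) fails on a carrier of $s$. By symmetry, we may assume that it contains a defier $g$ and a complier $c$ with $e(g)>0$ and $y_1(g)=y_0(c)=u$. By (1d), $e(g)<1$, and $y=y_0(g)$ differs from $v=y_1(c)$.

With a small weight on $g$, this pair generates
$$F_{11}=\beta\delta_v,\quad F_{10}=\eta_0\delta_y,\quad F_{00}=\kappa\delta_u,\quad F_{01}=\zeta\delta_u,\tag{B.2}$$
where all four masses are positive and $\beta\kappa>\eta_0\zeta$. Its complier mass is $\beta+\kappa$.

For $\varepsilon>0$ and $0\le\eta\le\eta_0$, consider the perturbed data
$$F_{11}=\beta\delta_v,\qquad F_{10}=\eta\delta_y,$$
$$F_{00}=\kappa\delta_u+\varepsilon\delta_{u+1}+\varepsilon\delta_{u+2},\qquad F_{01}=\zeta\delta_u+\varepsilon\delta_{u+2}.$$
For small $\varepsilon$, the first stage is positive for all these $\eta$. Take a structure in $\tilde A$ that generates them. By Step 3, its carrier satisfies (S1) and (S2).

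An always taker seen in arm 1 must then also be seen in arm 0 with the same outcome. So all of $F_{11}$ consists of compliers. Likewise, the untreated atom $u+1$ consists of compliers; let $c^\circ$ be one. Since $K_1=\{v\}$ and $y\ne v$, the second part of (S3) holds. Two cases remain.

*Case 1: the first part of (S3) holds.* By Lemma B.1, the complier mass is
$$M_\varepsilon=\beta+|(F_{00}-F_{01}/\omega_\varepsilon)_+|<\beta+\kappa+2\varepsilon,$$
where $\omega_\varepsilon$ is the unique solution of $|(\omega F_{00}-F_{01})_+|=\beta$. This value does not depend on $\eta$.

*Case 2: it fails.* Then a defier $g'$ with $e(g')>0$ and a complier $c'$ share an untreated outcome $u'\in\{u,u+2\}$. Let $u''$ be the other point of this pair.

Suppose a never taker $n$ is seen in arm 0 at $u''$. By (S2), it is seen there in both arms. Weight $g'$ and $c'$ to reproduce at $u'$ the two arm masses that $n$ produces at $u''$. Add enough weight on $c^\circ$ to make the first stage positive.

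The data of these four types are unchanged when untreated outcomes are reflected about $u+1$. But the compliers' mean untreated outcome lies strictly between $u'$ and $u+1$, so the reflection changes LATE. This contradicts (R) and (I).

Hence all untreated arm-0 mass at $u''$ consists of compliers, and $u''\in K_0$. By (S2), no never taker is seen at $u''$ in arm 1 either. That mass must come from defiers. We can therefore repeat the argument with $u'$ and $u''$ exchanged. All of $F_{00}$ consists of compliers, and the complier mass is $\beta+\kappa+2\varepsilon$.

For fixed $\varepsilon$, the complier mass thus takes at most two values as $\eta$ varies. At $\eta=0$ every defier has $e=1$, so (1d) rules out Case 2. By (C), the complier mass at $\eta=\eta_0$ is $M_\varepsilon$.

Let $\varepsilon\to0$. Then $\omega_\varepsilon\to(\beta+\zeta)/\kappa$, and (C) shows that the complier mass at (B.2) is
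$$\beta+\frac{\beta\kappa}{\beta+\zeta}<\beta+\kappa.$$
This contradicts (I), because the pair $\{g,c\}$ generates (B.2) with complier mass $\beta+\kappa$.

So (S3) holds, and Lemma B.1 completes the proof. ∎

### B.4 Proof of Proposition 3.2

Let $A^{\uparrow}$ consist of the structures with an independent instrument that satisfy the following on a set of full measure.

1. Compliers and defiers are not both present. Exclusion holds, except possibly for the treated outcomes of always takers and the untreated outcomes of never takers.
2. The outcomes $y_0,y_1$ are comonotone among always takers, and also among never takers.
3. For an always taker $a$ and a complier $c$, it is never true that $y_0(a)\le y_1(c)<y_1(a)$. If $y_1(a)<y_0(a)$, then $y_1(c)\le y_1(a)$. The mirror conditions hold for never takers.

This assumption contains $A$ and is hereditary. I treat $d=1$; the case $d=0$ is its mirror. Let
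$$P(v)=\Pr(Y\le v,D=1\mid Z=1),\qquad Q(v)=\Pr(Y\le v,D=1\mid Z=0).$$
Put $H=P-Q$ and $\bar H(v)=\sup_{t\le v}H(t)\ge0$. This running maximum is the familiar Skorokhod reflection from queueing theory.

**Identification.** If $\pi\ge0$, there are no defiers and the complier share is $\pi$. For $C(v)=\Pr(\text{complier},\ y_1\le v)$,
$$C(v)-H(v)=\Pr(\text{always taker},\ y_0\le v<y_1)-\Pr(\text{always taker},\ y_1\le v<y_0).\tag{B.3}$$

If $C(v)<\pi$, some complier has $y_1>v$, so condition 3 makes the last term zero. Hence $C\ge\min\{\pi,H\}$, and monotonicity gives $C\ge\min\{\pi,\bar H\}$.

If $v\in K_1$, the first term on the right is zero, so $C(v)\le H(v)$. Since $K_1$ carries the measure $dC$, it follows that $C\le\bar H$ everywhere. This proves (3.4), and with it (I) and (C).

**Preservation.** If $F\in\mathcal F_A$, then $\pi\ge0$ and $H$ is nondecreasing, so $C=H$. By (B.3), the always takers' two outcomes have the same law. Being comonotone, they are equal almost surely. The same holds for never takers, so the structure belongs to $A$.

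**Non-refutability.** Given $F$ with $\pi\ge0$, define $C=\min\{\pi,\bar H\}$. It is nondecreasing and right-continuous, has total mass $\pi$, and has increments no larger than those of $P$. Thus $P-C$ and $Q$ are distribution functions of measures with equal mass.

Give always takers the outcomes $y_1=(P-C)^{-1}(U)$ and $y_0=Q^{-1}(U)$, with $U$ uniform on $(0,Q(\infty))$. Then $y_0\le v<y_1$ requires $C(v)>H(v)$. Similarly, $y_1\le v<y_0$ requires $C(v)<H(v)$, and hence $C(v)=\pi$.

If $C(v)>H(v)$, then $\bar H$ has no jump at $v$ and is constant on some interval $[v,v+\delta)$. Countably many such intervals cover all these points, so they form a $dC$-null set. The points strictly above some $v$ with $C(v)=\pi$ also form a $dC$-null set. Condition 3 therefore holds when compliers' treated outcomes follow $dC$.

Do the same for untreated outcomes and couple the two complier marginals arbitrarily. Fill in the unobserved outcomes to satisfy condition 1. The resulting structure belongs to $A^{\uparrow}$ and generates $F$.

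If $\pi<0$, use no compliers. Assign to defiers submeasures of mass $-\pi$ from the conditional laws of the treated in arm 0 and the untreated in arm 1. Couple the remaining outcomes comonotonically within each treatment state. Condition 3 is vacuous. ∎
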